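# Uniformly Optimal Methods for Nonlinear Programming with Unknown Anisotropic Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghadimi, Lan and Zhang gave a parameter-free method for composite problems with $\nu$-Hölder gradients. It finds stationary points of nonconvex problems and solves convex ones with $O(\epsilon^{-2/(1+3\nu)})$ iterations. We keep the nonconvex guarantee and improve the convex one. Suppose that the gradient is Hölder continuous in the norm of an unknown positive definite matrix $B$. We determine the deterministic oracle complexity of this convex class, up to absolute constants, for every $B$, $\nu$, dimension and accuracy. One method attains it without knowing $B$ or $\nu$. If the distance to a solution is also unknown, the method loses at most a doubly logarithmic factor. For $B$ of bounded trace, as in linear models with bounded features, the complexity falls to $O(\epsilon^{-1/(1+2\nu)})$ in every dimension. Thus $\epsilon^{-1/2}$ becomes $\epsilon^{-1/3}$ for smooth problems, and $\epsilon^{-2}$ becomes $\epsilon^{-1}$ for nonsmooth ones. No second derivatives are assumed.

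**Keywords:** uniformly optimal methods, parameter-free methods, nonconvex optimization, variable metric, inscribed ellipsoids, lower complexity bounds

## 1. Introduction

This paper concerns the oracle complexity of the composite problem
$$\Psi^*:=\inf_{x\in X}\{\Psi(x):=f(x)+\chi(x)\}.\tag{1.1}$$
The set $X\subseteq\mathbb R^n$ is closed and convex, and $\chi$ is a known closed convex function, finite on $X$. The function $f$ need not be convex. An oracle returns $f(y)$ and $f'(y)$ for $y\in X$, and for some $H>0$ and $\nu\in[0,1]$,
$$\|f'(u)-f'(y)\|\le H\|u-y\|^\nu\qquad\forall u,y\in X.\tag{1.2}$$
When $\nu=0$, $f'$ is a selection of subgradients.

Let $f$ be convex, with a solution within distance $D$ of the starting point $x_0$. Then
$$O\Big(\big[HD^{1+\nu}/\epsilon\big]^{\frac2{1+3\nu}}\Big)\tag{1.3}$$
oracle calls suffice to find an $\epsilon$-solution, that is, a point with $\Psi(x)-\Psi^*\le\epsilon$. This is optimal under (1.2) in high dimension [16, 17]. Lan [12] and Nesterov [18] attained (1.3) without knowing $H$ or $\nu$.

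Ghadimi, Lan and Zhang [4] extended such uniformly optimal methods to nonconvex problems. Their UPFAG method takes a target accuracy and line search parameters as input. It attains (1.3) if $f$ is convex. For $\nu>0$ and any $f$, it finds a projected gradient of norm at most $\eta$ in
$$O\big(H^{1/\nu}\eta^{-(1+\nu)/\nu}\big)\tag{1.4}$$
iterations [4, Theorem 4 and Corollary 5]. Later work removed the line search [14], sharpened the guarantees on the gradient norm [13, 20, 21], and adapted to general curvature and growth bounds [7, 11, 19].

These bounds do not improve when only a few directions have large curvature. The UPFAG method does admit quasi-Newton matrices, but its analysis draws no benefit from them. Our aim is to find the largest possible benefit. We consider the condition
$$\|f'(u)-f'(y)\|_{B^{-1}}\le\|u-y\|_B^\nu\qquad\forall u,y\in\mathbb R^n,\tag{1.5}$$
where $B\succ0$ is unknown. Put $H_i:=\lambda_i(B)^{(1+\nu)/2}$, with eigenvalues in decreasing order. Then (1.5) implies (1.2) with $H=H_1$. For $B=H^{2/(1+\nu)}I$, it is exactly (1.2) on $\mathbb R^n$. Two situations motivate this condition.

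- **Linear models.** Let $f(x)=\frac1m\sum_{i=1}^m\phi_i(\langle u_i,x\rangle)$, where $\|u_i\|\le1$ and each $\phi_i'$ is $\nu$-Hölder with constant 1. This covers the logistic and hinge losses. By the Cauchy–Schwarz and Jensen inequalities, (1.5) holds for $B=\frac1m\sum_iu_iu_i^\top+\frac1nI$. Hence $\operatorname{tr}B\le2$ in every dimension, although $H$ may be of order one.
- **A few stiff directions.** A heavy penalty on $k$ linear forms makes $H_1,\dots,H_k$ large. In a black-box model, neither these directions nor their number is known.

Spectral gains are classical for conjugate gradients on quadratics [1]. The closest work we know is that of Liu et al. [15], who exploit eigenvalue decay for quadratics and for functions with Lipschitz Hessians. The quasi-Newton rates of [8] also need a Lipschitz Hessian, and the related gains for matrix games [9] use matrix–vector products. Adaptive preconditioning under anisotropic Hölder smoothness [10] keeps the exponent in (1.3). Cutting planes have been combined with gradient methods in [2, 23], and nested with them for a known splitting of the variables in [5]. We know of no earlier determination of the complexity of the class (1.5).

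Our results are expressed through
$$K_i:=\Big[\frac{H_iD^{1+\nu}}\epsilon\Big]^{\frac2{1+3\nu}},\qquad
\mathcal N(D,\epsilon):=\max_{1\le k\le n}\;k\ln\Big(1+\frac{(K_1\cdots K_k)^{1/k}}k\Big).\tag{1.6}$$
Note that $\mathcal N\le n\ln(1+K_1/n)\le K_1$, and $K_1$ is the bound (1.3).

We make three contributions. First, we give a deterministic method that solves convex problems satisfying (1.5) with $O(1+\mathcal N)$ oracle calls, without knowing $B$ or $\nu$. Second, we make it parameter-free and add a local step as in [4]. The resulting method retains (1.3) and (1.4) under (1.2) alone, and it improves the exponent in (1.3) whenever the eigenvalues of $B$ decay polynomially. Third, we prove a lower bound of $\lfloor\mathcal N/400\rfloor$ for every deterministic method, even one that knows $B$ and $\nu$.

The improvement is in the number of oracle calls; each iteration solves convex subproblems, which we take to be solved exactly. The improved bound uses convexity and (1.5) on all of $\mathbb R^n$, although every query lies in $X$. For general nonconvex problems we do not improve the order (1.4), but we obtain a spectral gain for weakly convex ones.

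Section 2 presents the basic method for a given radius and budget. Section 3 contains the parameter-free method and the main theorem. Section 4 proves the lower bound.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\|x\|_Q^2=\langle Qx,x\rangle$, and $\mathcal B(x,r)$ is a closed ball. We write $\log^+s=\max\{0,\log s\}$ and
$$h(y,u):=f(y)+\langle f'(y),u-y\rangle+\chi(u),\qquad q:=\frac{1+3\nu}{1+\nu}\in[1,2].$$
From now on, $O(\cdot)$ hides only absolute constants unless it carries a subscript.

## 2. Accelerated inscribed ellipsoid method

In this section a radius $D>0$ and an integer budget $N\ge1$ are given. Put $\mu=N/D^2$. The method maintains an affine function $\psi$ and a finite list of cuts $(g_j,b_j)$. Its prox-center is obtained by minimizing
$$\Phi(z,\Sigma):=\psi(z)+\frac\mu2\|z-x_0\|^2+\frac12\big[\mu\operatorname{tr}\Sigma-\ln\det(\mu\Sigma)-n\big]\tag{2.1}$$
subject to
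$$z\in X,\qquad\Sigma\succ0,\qquad\langle g_j,z\rangle+\|g_j\|_\Sigma\le b_j\quad\forall j.\tag{2.2}$$
The last constraints say that the ellipsoid $z+\Sigma^{1/2}\mathcal B(0,1)$ satisfies every cut. This problem is convex in $(z,\Sigma^{1/2})$ and needs no oracle calls. Its sublevel sets are compact, so it has a solution whenever it is feasible.

---

**Algorithm 1. The accelerated inscribed ellipsoid (AIE) method**

Input: center $x_0\in X$, incumbent $x\in X$, accuracy $\epsilon$, radius $D$, budget $N$.

**0.** Put $\theta=1/24$ and $A_s=2s^2/(N\epsilon)$ for $s\ge0$. Start with $t=0$, $Q=\mu I$, $\psi=0$ and no cuts.

**1.** If $N$ dilations have been made, *abort*. Otherwise, if $t=N$, or $120N$ cuts have been made, or (2.2) is infeasible, stop with *success*. Otherwise let $(z,\Sigma)$ solve (2.1)–(2.2).

**2.** Put $a=A_{t+1}-A_t$ and $\alpha=a/A_{t+1}$, and compute
$$y=(1-\alpha)x+\alpha z,\qquad \tilde z=\arg\min_{u\in X}\Big\{a\,h(y,u)+\frac\theta2\|u-z\|_Q^2\Big\},$$
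$$\tilde x=(1-\alpha)x+\alpha\tilde z,\qquad d=\tilde z-z,\qquad v=f'(\tilde x)-f'(y).$$

**3.** *Dilation.* If
$$a\langle v,d\rangle>\tfrac\theta2\big(1+\|d\|_Q^2\big),\tag{2.3}$$
replace $Q$ by $Q+3vv^\top/\|v\|_{Q^{-1}}^2$ and return to step 1.

**4.** Let $x^+$ be whichever of $x,\tilde x$ has the smaller value of $\Psi$. Put $g=-\theta Qd$ and $\varphi(u)=a\,h(y,\tilde z)+\langle g,u-\tilde z\rangle$.

- *Advance.* If $\|g\|_\Sigma\le1/9$, add $\varphi$ to $\psi$ and increase $t$ by one.
- *Cut.* Otherwise add the cut $(g,\langle g,z\rangle+\pi+\theta)$, where $\pi=A_t[\Psi(x)-\Psi(x^+)]$.

Replace $x$ by $x^+$ and return to step 1.

---

Three comments may help in reading the algorithm. First, it stops within $122N$ iterations whether or not $f$ is convex, and each iteration makes two oracle calls. The analysis also allows $x$ to be replaced between iterations by any better feasible point.

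Second, the ingredients have earlier sources. Step 2 is an accelerated gradient step, and (2.3) has an additive tolerance as in [18]. Step 3 is Shor's space dilation along a difference of gradients [24]. Our count of these steps is related to Powell's determinant argument for BFGS [22]. Problem (2.1)–(2.2) regularizes the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [25]. Objectives and constraints of this form also occur in confidence-weighted learning [3].

Third, the test in step 4 is what makes the costs of these ingredients add rather than multiply. If the ellipsoid is thin along $g$, the accelerated step loses little potential. If it is wide, a cut gains a fixed amount of the same potential.

The analysis rests on three lemmas. The first gives a convenient description of $\mathcal N=\mathcal N(D,\epsilon)$.

**Lemma 1.** *We have $\mathcal N/2\le\sum_{i=1}^n\ln^+(K_i/\mathcal N)\le\mathcal N$.*

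*Proof.* Put $\bar K_k=(K_1\cdots K_k)^{1/k}$. Since the $K_i$ are nonincreasing, the sum equals $\max\{0,\max_kk\ln(\bar K_k/\mathcal N)\}$. For $s=\mathcal N/k$, definition (1.6) gives $\bar K_k/\mathcal N\le(e^s-1)/s$, with equality for some $k$. Both claims follow from $e^{s/2}\le(e^s-1)/s\le e^s$. ∎

The second lemma shows that the optimal ellipsoid is stable, with constants independent of $n$.

**Lemma 2.** *Let $(z,\Sigma)$ solve (2.1)–(2.2), and let $(z',\Sigma')$ be feasible. For $g\ne0$ put*
$$\delta=\Phi(z',\Sigma')-\Phi(z,\Sigma),\quad p=\|g\|_\Sigma,\quad p'=\|g\|_{\Sigma'},\quad r=\langle g,z'-z\rangle.$$

*a) If $r+p'\le p/2$, then $\delta\ge1/81$.*

*b) If $p\le1/9$, then $\delta+r\ge-1/9$.*

*Proof.* Let $S=\Sigma^{1/2}$ and $P=(S^{-1}\Sigma'S^{-1})^{1/2}$, so that $\Sigma'=SP^2S$. For $s\in[0,1]$ define
$$z_s=(1-s)z+sz',\qquad P_s=(1-s)I+sP,\qquad\Sigma_s=SP_s^2S.$$
The quantities $\|g_j\|_{\Sigma_s}=\|P_sSg_j\|$, $\operatorname{tr}\Sigma_s=\|P_sS\|_F^2$ and $-\ln\det P_s$ are convex in $s$. Hence $(z_s,\Sigma_s)$ is feasible and
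$$\Phi(z_s,\Sigma_s)\le\Phi(z,\Sigma)+s\delta.\tag{2.4}$$
At $s=1/2$, keeping the determinant term exact gives
$$0\le\Phi(z_{1/2},\Sigma_{1/2})-\Phi(z,\Sigma)\le\frac\delta2-\frac12\sum_i\ln\frac{(1+\lambda_i(P))^2}{4\lambda_i(P)}.$$
The ratio $p'/p=\|PSg\|/\|Sg\|$ lies between the extreme eigenvalues of $P$. The function $(1+\lambda)^2/(4\lambda)$ is convex and at least 1. Therefore
$$e^\delta\ge1+\frac{(p-p')^2}{4pp'}.\tag{2.5}$$

To control $r$, we build a second ellipsoid centered at $z_{1/2}$. Put
$$w=z'-z,\qquad\Gamma=SPS,\qquad\hat\Sigma=\Gamma+\tfrac14ww^\top.$$
Cauchy–Schwarz gives $\|u\|_\Gamma^2\le\|u\|_\Sigma\|u\|_{\Sigma'}$ for all $u$. Let $c_j=b_j-\langle g_j,z_{1/2}\rangle\ge0$. Feasibility of the two given pairs means that
$$\|g_j\|_\Sigma\le c_j+\tfrac12\langle g_j,w\rangle,\qquad\|g_j\|_{\Sigma'}\le c_j-\tfrac12\langle g_j,w\rangle.$$
Multiplying these inequalities yields $\|g_j\|_{\hat\Sigma}^2\le c_j^2$. Thus $(z_{1/2},\hat\Sigma)$ is feasible.

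Since $P\preceq(I+P^2)/2$, the trace of $\Gamma$ is at most the mean of $\operatorname{tr}\Sigma$ and $\operatorname{tr}\Sigma'$. Its log-determinant equals the mean of their log-determinants. The term $\frac14ww^\top$ adds $\mu\|w\|^2/8$ to the trace part of $\Phi$. This cancels the amount by which $\frac\mu2\|z_{1/2}-x_0\|^2$ lies below the mean of its endpoint values. Hence
$$0\le\Phi(z_{1/2},\hat\Sigma)-\Phi(z,\Sigma)\le\frac\delta2-\frac12\ln\Big(1+\frac14\|w\|_{\Gamma^{-1}}^2\Big).$$
As $r^2\le\|g\|_\Gamma^2\|w\|_{\Gamma^{-1}}^2\le pp'\|w\|_{\Gamma^{-1}}^2$, we obtain $e^\delta\ge1+r^2/(4pp')$.

Now put $\omega=\max\{|r|,|p-p'|\}/p$. Since $p'\le(1+\omega)p$, the last inequality and (2.5) give
$$e^\delta\ge1+\frac{\omega^2}{4(1+\omega)}.\tag{2.6}$$
In case a), $\omega\ge1/4$, so $\delta\ge\ln(81/80)\ge1/81$.

In case b), the claim follows from $\delta\ge0$ if $r\ge-p$. Otherwise take $s=p/|r|<1$. The pair $(z_s,\Sigma_s)$ has $\omega\ge1$. Applying (2.6) to it and using (2.4), we get $s\delta\ge\ln(9/8)\ge1/9\ge p$. Thus $\delta\ge|r|$. ∎

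The third lemma counts the dilations. Define
$$\rho:=\frac\epsilon{96N},\qquad\kappa:=\frac{10^4D^2}{N^2\epsilon}.$$
By the choice of $A_s$, every iteration satisfies
$$A_{t+1}\rho\le\frac\theta2,\qquad a\alpha\le\frac8{N\epsilon},\qquad a\langle v,d\rangle=A_{t+1}\langle v,\tilde x-y\rangle.\tag{2.7}$$

**Lemma 3.** *Suppose that $M\succ0$ and*
$$0\le f(u)-f(y)-\langle f'(y),u-y\rangle\le\|u-y\|_M^2+\rho\qquad\forall u,y\in\mathbb R^n.\tag{2.8}$$
*Then Algorithm 1 makes at most $\sum_i\log_2^+(\kappa\lambda_i(M))$ dilations.*

*Proof.* Consider a dilation, and put $c=\langle v,\tilde x-y\rangle=\alpha\langle v,d\rangle$. By (2.3) and (2.7), $c>\rho$ and
$$\|v\|_{Q^{-1}}^2\ge\frac{\langle v,d\rangle^2}{\|d\|_Q^2}\ge\frac{\theta c}{2a\alpha}\ge\frac{N\epsilon c}{384}.$$
At $u=\tilde x-\frac12M^{-1}v$, compare the lower bound in (2.8) based at $y$ with the upper bound based at $\tilde x$. This gives
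$$\tfrac14\|v\|_{M^{-1}}^2\le f(\tilde x)-f(y)-\langle f'(y),\tilde x-y\rangle+\rho\le c+\rho\le2c,$$
where the second inequality is convexity. Hence $w=\sqrt{3/\mu}\,v/\|v\|_{Q^{-1}}$ satisfies
$$\|w\|_{M^{-1}}^2\le\frac{9216}{\mu N\epsilon}\le\kappa.$$

After $m$ dilations, $Q/\mu=I+WW^\top$, where $W$ has these $m$ vectors as columns. Each dilation multiplies $\det Q$ by 4. Expansion in principal minors gives
$$4^m=\det(I+W^\top W)=\sum_{J\subseteq\{1,\dots,m\}}\det(W_J^\top W_J).$$
Terms with $|J|>n$ vanish. The map $M^{1/2}$ multiplies squared $k$-dimensional volumes by at most $\lambda_1(M)\cdots\lambda_k(M)$. The columns of $M^{-1/2}W$ have squared norm at most $\kappa$. By Hadamard's inequality, a term with $|J|=k\le n$ is therefore at most $\prod_{i\le k}\kappa\lambda_i(M)$. Thus $4^m\le2^m\prod_i\max\{1,\kappa\lambda_i(M)\}$, which is the claim. ∎

The next theorem says what a successful run certifies and how large a budget ensures success.

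**Theorem 4.** *Algorithm 1 has the following properties.*

*a) If $f$ is convex on $X$ and the run succeeds, the final incumbent satisfies $\Psi(x)\le\Psi(u)+\epsilon$ for all $u\in X\cap\mathcal B(x_0,D)$.*

*b) If (1.2) holds and $N\ge10^6[HD^{1+\nu}/\epsilon]^{2/(1+3\nu)}$, the run succeeds.*

*c) If $f$ is convex on $\mathbb R^n$, (1.5) holds and $N\ge10^6\mathcal N(D,\epsilon)$, the run succeeds.*

*Proof.* For a), consider an iteration that reaches step 4. Optimality of $\tilde z$ and convexity of $f$ give
$$\varphi(u)\le a\,h(y,u)\le a\Psi(u)\qquad\forall u\in X.\tag{2.9}$$
In particular, $\psi\le A_t\Psi$ on $X$ throughout the run. Convexity also gives
$$\Psi(\tilde x)\le h(y,\tilde x)+\alpha\langle v,d\rangle\le(1-\alpha)\Psi(x)+\alpha h(y,\tilde z)+\alpha\langle v,d\rangle.$$
Multiply by $A_{t+1}$, and use the failure of (2.3) and the identity $\varphi(z)=a\,h(y,\tilde z)+\theta\|d\|_Q^2$. We obtain
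$$A_{t+1}\Psi(x^+)\le A_t\Psi(x)+\varphi(z)+\tfrac\theta2\big(1-\|d\|_Q^2\big).$$
Since $\|g\|_{Q^{-1}}=\theta\|d\|_Q\le\frac\theta2(1+\|d\|_Q^2)$, it follows that
$$A_{t+1}\Psi(x^+)+\|g\|_{Q^{-1}}\le A_t\Psi(x)+\varphi(z)+\theta.\tag{2.10}$$

Suppose that the conclusion fails for some $u\in X\cap\mathcal B(x_0,D)$. Then $\Psi(u)\le\Psi(x^+)$ in every iteration. At each cut, (2.9) and (2.10) yield
$$\langle g,u-z\rangle+\|g\|_{Q^{-1}}\le a\Psi(u)+A_t\Psi(x)-A_{t+1}\Psi(x^+)+\theta\le\pi+\theta.$$
The matrix $Q$ only increases. So, if $\bar Q$ is its final value, the pair $(u,\bar Q^{-1})$ satisfies every cut. In particular, (2.2) never becomes infeasible.

Let $\Phi^*$ be the current optimal value of (2.1)–(2.2), and consider the potential $E=\Phi^*-A_t\Psi(x)$. Initially $E=0$. It changes as follows.

- A dilation, or an improvement of $x$ between iterations, does not decrease $E$.
- At an advance, the new $\Phi^*$ is at least the old one plus $\varphi(z)-1/9$. This is Lemma 2b), and it is immediate if $g=0$. By (2.10), $E$ decreases by at most $1/9+\theta<1/6$.
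- At a cut, $E$ increases by $\pi\ge0$ plus the increase of $\Phi^*$. If $\pi<1/81$, then $\pi+\theta<1/18<\|g\|_\Sigma/2$, so Lemma 2a) applies to the new minimizer. In either case $E$ increases by at least $1/81$.

Let the run end with $n_c$ cuts and $m<N$ dilations. We have $\mu\operatorname{tr}\bar Q^{-1}\le n$ and $\det(\bar Q/\mu)=4^m$. Evaluating $\Phi$ at $(u,\bar Q^{-1})$ gives
$$\frac{n_c}{81}-\frac t6\le E\le-A_t\epsilon+\frac N2+m\ln2.$$
Hence $A_t\epsilon+n_c/81<1.4N$. This excludes both $t=N$ and $n_c=120N$, contradicting success.

For c), put $M=\rho^{-(1-\nu)/(1+\nu)}B$. By convexity and (1.5), the middle expression in (2.8) is at most $\|u-y\|_B^{1+\nu}$. Thus (2.8) follows from
$$s^{1+\nu}\le\rho+\rho^{-\frac{1-\nu}{1+\nu}}s^2\qquad(s\ge0),\tag{2.11}$$
which one checks separately for $s^{1+\nu}\le\rho$ and $s^{1+\nu}>\rho$. Substituting the definitions gives
$$\kappa\lambda_i(M)\le10^6(K_i/N)^q\le(10^6K_i/N)^q.\tag{2.12}$$
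By Lemmas 3 and 1, the number of dilations is at most
$$\frac q{\ln2}\sum_i\ln^+(K_i/\mathcal N)\le3\mathcal N<N.$$
So the run does not abort.

For b), put $\lambda=\rho^{-(1-\nu)/(1+\nu)}H^{2/(1+\nu)}$. The calculation (2.12) gives $\kappa\lambda\le1$. By (1.2), (2.11) and (2.7),
$$a\langle v,d\rangle\le A_{t+1}\rho+a\alpha\lambda\|d\|^2\le\tfrac\theta2+8\cdot10^{-4}\mu\|d\|^2\le\tfrac\theta2\big(1+\|d\|_Q^2\big).$$
Hence no dilation occurs. ∎

Algorithm 1 still needs a radius and a budget, and it gives no guarantee for nonconvex $f$. The next section removes both restrictions.

## 3. Unified parameter-free inscribed ellipsoid method

An abort tells us that the budget was too small for the radius. We therefore double the budget in rounds, and in each round search for the largest radius it can handle. Following [4], we also take a gradient step from the incumbent after every iteration.

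---

**Algorithm 2. The unified parameter-free AIE method**

Input: $x_0\in X$, accuracy $\epsilon>0$, and arbitrary $D_0,\beta_0>0$.

Start with $x=x_0$, $\beta=\beta_0$ and $j=-1$. To *test index $i$* means to run Algorithm 1 with center $x_0$, the current incumbent $x$, radius $2^iD_0$ and the current budget $N$.

**For** $N=1,2,4,\dots$:

**1.** Test the indices $j+1,j+2,j+4,\dots$ until a test aborts.

**2.** Bisect between the last successful index of step 1 (or $j$, if there is none) and the aborted index. A success raises the lower end and an abort lowers the upper end. When the ends are adjacent, set $j$ to the lower one.

**Local step.** After every iteration of Algorithm 1, compute
$$\bar x=\arg\min_{u\in X}\Big\{h(x,u)+\frac1{2\beta}\|u-x\|^2\Big\},\qquad\zeta=f'(\bar x)-f'(x)+\frac{x-\bar x}\beta.$$
If $\Psi(\bar x)\le\Psi(x)-\beta\|\zeta\|^2/5$, accept $\bar x$ as the incumbent and double $\beta$. Otherwise halve $\beta$.

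---

Each iteration, including its local step, makes three oracle calls. The optimality condition for $\bar x$ gives $\zeta\in f'(\bar x)+\partial(\chi+I_X)(\bar x)$, where $I_X$ is the indicator of $X$. Since proximal maps are nonexpansive, $\|\zeta\|$ bounds the norm of the projected gradient at $\bar x$ for every stepsize.

We can now state the main result.

**Theorem 5.** *Suppose that (1.2) holds and $\Delta:=\Psi(x_0)-\Psi^*$ is finite. If a solution $x^*$ exists, put*
$$R=\max\{D_0,\|x_0-x^*\|\},\qquad\Lambda=\log_2\big(2+\log_2(R/D_0)\big).$$

*a) Let $\nu>0$ and $\eta>0$, and put $\bar\beta=\frac1{2H}\big(\frac\eta{3H}\big)^{(1-\nu)/\nu}$. Whether or not $f$ is convex, Algorithm 2 finds a point with $\|\zeta\|\le\eta$ within*
$$O\Big(1+\frac{(3H)^{1/\nu}\Delta}{\eta^{(1+\nu)/\nu}}+\Big|\log\frac{\beta_0}{\bar\beta}\Big|\Big)$$
*oracle calls.*

*b) If $f$ is convex on $X$ and $x^*$ exists, the incumbent is an $\epsilon$-solution after*
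$$O\Big(\Lambda+\big[HR^{1+\nu}/\epsilon\big]^{\frac2{1+3\nu}}\Big)$$
*oracle calls.*

*c) If $f$ is convex on $\mathbb R^n$ and $x^*$ exists, then for every pair $(\nu,B)$ satisfying (1.5), the incumbent is an $\epsilon$-solution after*
$$O\big(\Lambda\,[1+\mathcal N(R,\epsilon)]\big)\tag{3.1}$$
*oracle calls. If $\mathcal N(D,\epsilon)\le K(D/R)^\gamma$ for all $D>0$, with some $K>0$ and $\gamma\in(0,2]$, this number is also*
$$O\big(\Lambda+K\ln(2+1/\gamma)\big).\tag{3.2}$$

*Proof.* Part a) is the usual analysis of backtracking. Consider the local steps before the first one with $\|\zeta\|\le\eta$, and write $s=\|\bar x-x\|$. By (1.2) and the optimality of $\bar x$,
$$\|\zeta\|\le Hs^\nu+s/\beta,\qquad\Psi(\bar x)\le\Psi(x)-s^2/\beta+Hs^{1+\nu}.$$
If $Hs^\nu\le s/(2\beta)$, the decrease is at least $s^2/(2\beta)\ge\frac29\beta\|\zeta\|^2$, and the step is accepted. Otherwise $\eta<3Hs^\nu$, and so $\beta>s^{1-\nu}/(2H)\ge\bar\beta$. Thus every step with $\beta\le\bar\beta$ is accepted.

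After at most $1+\log_2^+(\bar\beta/\beta_0)$ steps, $\beta$ therefore exceeds $\bar\beta/2$ and stays above it. The incumbent value never increases, so at most $10\Delta/(\bar\beta\eta^2)$ further steps are accepted. The rejected steps outnumber these by at most $1+\log_2^+(\beta_0/\bar\beta)$. This proves a).

For c), let $j^*=\lceil\log_2(R/D_0)\rceil$, so that $R\le2^{j^*}D_0\le2R$. By Theorem 4a), it suffices to count calls up to the first successful test of an index $i\ge j^*$.

Consider a round that starts before that time, so that $j<j^*$. The first tested index that is at least $j^*$ either succeeds or ends step 1. The interval left for bisection has length at most $j^*-j$. Hence the round contributes
$$O\big(N\log(1+j^*-j)\big)\tag{3.3}$$
calls. For $N=1$ this is $O(\Lambda)$.

If $N\ge2$, the index $j+1$ aborted with budget $N/2$. Theorem 4c) then gives
$$N/2<10^6\,\mathcal N(2^{j+1}D_0,\epsilon).\tag{3.4}$$
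Doubling $D$ multiplies each $K_i$, and hence $\mathcal N$, by at most 4. So (3.4) implies $N=O(\mathcal N(R,\epsilon))$. Summing (3.3) over these powers of two proves (3.1).

Under the additional hypothesis, put $K'=2\cdot10^6K$. Then (3.4) gives $N<K'2^{\gamma(j+2-j^*)}$. Consequently
$$N<4K',\qquad j^*-j\le2+\gamma^{-1}\log_2^+(K'/N).$$
The sum of (3.3) over $N\ge2$ is therefore
$$O\Big(K'\sum_{i\ge0}2^{-i}\log(3+i/\gamma)\Big)=O\big(K\ln(2+1/\gamma)\big),$$
which proves (3.2).

Part b) follows from the same argument, with Theorem 4b) in place of Theorem 4c). Here $K=[HR^{1+\nu}/\epsilon]^{2/(1+3\nu)}$ and $\gamma=2/q\ge1$. ∎

For the situations described in the introduction, the rates are as follows.

**Corollary 6.** *Under the assumptions of Theorem 5c), the number of oracle calls that Algorithm 2 needs to find an $\epsilon$-solution has the following bounds.*

*a) If $H_i\le\hat Hi^{-\tau}$ for all $i$, with $\tau>0$, it is*
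$$O_\tau\Big(\Lambda+\big[\hat HR^{1+\nu}/\epsilon\big]^{\frac2{1+3\nu+2\tau}}\Big).$$

*b) It is always*
$$O\Big(\Lambda+\big[(\operatorname{tr}B)^{\frac{1+\nu}2}R^{1+\nu}/\epsilon\big]^{\frac1{1+2\nu}}\Big).$$

*c) For every $1\le k<n$, it is*
$$O\Big(\Lambda\Big(1+k\ln\frac{H_1}{H_{k+1}}+\big[H_{k+1}R^{1+\nu}/\epsilon\big]^{\frac2{1+3\nu}}\Big)\Big).$$

*Proof.* For a), fix $D$ and put
$$b=\frac{2\tau}{1+3\nu},\qquad\hat K=\big[\hat HD^{1+\nu}/\epsilon\big]^{\frac2{1+3\nu}},\qquad k_0=(\hat K/\mathcal N)^{1/b}.$$
Then $K_i\le\hat Ki^{-b}$, and Lemma 1 gives
$$\frac{\mathcal N}2\le b\sum_i\ln^+\frac{k_0}i\le b\int_0^{k_0}\ln\frac{k_0}s\,ds=bk_0.$$
Hence
$$\mathcal N(D,\epsilon)\le\max\{1,2b\}\,\hat K^{1/(1+b)}.\tag{3.5}$$
Now apply (3.2) with $\gamma=2(1+\nu)/(1+3\nu+2\tau)$.

Part b) is the case $\tau=(1+\nu)/2$, because $\lambda_i(B)\le\operatorname{tr}B/i$.

For c), either $\mathcal N\le K_{k+1}$, or Lemma 1 gives $\mathcal N\le2k\ln(K_1/K_{k+1})\le4k\ln(H_1/H_{k+1})$. Apply (3.1). ∎

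Parts a) and b) of Theorem 5 recover the two complexity orders of [4], and part c) is the improvement. If $D_0$ is an upper bound on $\|x_0-x^*\|$, then $\Lambda=1$. If no such bound is known, a very small $D_0$ costs little.

For the linear models of Section 1 with convex losses, Corollary 6b) gives the following leading terms, for any $m$ and $n$.

| Loss | Bound (1.3) | Algorithm 2 |
|---|---|---|
| Smooth, such as logistic | $(R^2/\epsilon)^{1/2}$ | $(R^2/\epsilon)^{1/3}$ |
| $\nu$-Hölder derivative | $(R^{1+\nu}/\epsilon)^{2/(1+3\nu)}$ | $(R^{1+\nu}/\epsilon)^{1/(1+2\nu)}$ |
| Lipschitz, such as hinge | $(R/\epsilon)^2$ | $R/\epsilon$ |

The method sees only $f$ and $f'$, and has no access to the data or to the individual losses.

Through the classical proximal point scheme, the gain extends to nonconvex problems with a known lower curvature $\ell>0$. For $c\in X$, let $c^\sharp$ minimize $\Psi_c:=\Psi+\ell\|\cdot-c\|^2$ over $X$. Then $2\ell\|c-c^\sharp\|$ is the norm of the gradient of the Moreau envelope at $c$.

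**Corollary 7.** *Suppose that (1.5) holds, $f+\frac\ell2\|\cdot\|^2$ is convex on $\mathbb R^n$, and $\Delta$ is finite. Given $\ell$ and $\eta$, one can find $c\in X$ with $2\ell\|c-c^\sharp\|\le\eta$ in*
$$O\Big(\Big[1+\frac{\ell\Delta}{\eta^2}\Big]\Big[1+\mathcal N\Big(\frac\eta{2\ell},\frac{\eta^2}{16\ell}\Big)\Big]\Big)$$
*oracle calls, without knowing $\nu$ or $B$.*

*Proof.* Put $D=\eta/(2\ell)$ and $\epsilon=\ell D^2/4$, and start from $c=x_0$. Apply Algorithm 1 to $f+\ell\|\cdot-c\|^2$ with center $c$, doubling $N$ until it succeeds.

Condition (2.8) holds with $M=\rho^{-(1-\nu)/(1+\nu)}B+2\ell I$. For $N\ge400$ we have $2\ell\kappa\le1/2$. Since $\log^+(s+1/2)\le\log^+(2s)$, Lemmas 3 and 1 and (2.12) show that the run succeeds once $N\ge\max\{400,2\cdot10^6\mathcal N\}$.

Suppose that $\|c-c^\sharp\|>D$. As $\Psi_c$ is $\ell$-strongly convex, the point of $[c,c^\sharp]$ at distance $D$ from $c$ has $\Psi_c$-value less than $\Psi(c)-\ell D^2/2$. By Theorem 4a), the returned point satisfies $\Psi(x)\le\Psi_c(x)<\Psi(c)-\epsilon$.

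We therefore replace $c$ by $x$ and repeat as long as $\Psi(x)<\Psi(c)-\epsilon$. This happens at most $\Delta/\epsilon$ times, and the final $c$ has $\|c-c^\sharp\|\le D$. ∎

For $\nu=1$, (3.5) bounds the second factor by
$$O\big(1+\min\{(H_1/\ell)^{1/2},(\operatorname{tr}B/\ell)^{1/3}\}\big).$$
Accelerated proximal point schemes give the first term of this minimum; see [13], which attains it for the gradient norm itself and with $\ell$ unknown.

## 4. A matching lower complexity bound

It remains to show that $\mathcal N$ cannot be improved for any $B$. We combine the bisection adversary of Nemirovski and Yudin [17] with local smoothing, as used by Guzmán and Nemirovski [6]. Each eigendirection of $B$ receives its own number of bisections. The output of a method counts as a query.

**Theorem 8.** *Let $X=\mathbb R^n$ and $\chi=0$, and fix $B\succ0$, $\nu\in[0,1]$ and $D,\epsilon>0$. Put $T=\lfloor\mathcal N(D,\epsilon)/400\rfloor$. For every deterministic first-order method, there is a differentiable convex $f$ that satisfies (1.5), has a minimizer in $\mathcal B(x_0,D)$, and exceeds its minimum by more than $\epsilon$ at each of the first $T$ queries.*

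*Proof.* We may assume that $T\ge1$, $x_0=0$ and $B=\operatorname{diag}(\lambda_i)$. We work in the coordinates $\xi=B^{1/2}x$. Define
$$r=(\epsilon/T)^{1/(1+\nu)},\qquad G=r^\nu/2,\qquad s_i=\tfrac34D\sqrt{\lambda_i/T},$$
so that $Gr=\epsilon/(2T)$. For each coordinate, the adversary keeps a center $c_i$ and a depth $j_i$, both initially zero. These define
$$V_i(\xi)=G2^{-j_i}|\xi_i-c_i|+\tfrac47Gs_i8^{-j_i}.$$
Call $i$ *available* while $8^{j_i}\le Gs_i/(7\epsilon)$. In that case $V_i\ge4\epsilon$ everywhere.

At the $t$-th query $\xi^t$, the adversary chooses an available $i$ that maximizes $V_i(\xi^t)$. It takes $\sigma\in\{-1,1\}$ with $\sigma(\xi_i^t-c_i)\ge0$ and records the affine function
$$l_t(\xi)=G2^{-j_i}\sigma(\xi_i-c_i)+\tfrac47Gs_i8^{-j_i}.$$
It then replaces $c_i$ by $c_i-\sigma s_i4^{-j_i}$ and increases $j_i$ by one. It answers with the value and gradient of $\phi_t$, where
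$$F_t=\max\Big\{0,\max_{k\le t}(l_k-4Grk)\Big\},\qquad\phi_t(\xi)=\min_w\Big\{F_t(w)+\frac G{2r}\|w-\xi\|^2\Big\}.$$
The hard function is $f(x)=\phi_T(B^{1/2}x)$.

*An available coordinate always exists.* If $K_i\ge\mathcal N$, then $T\le\mathcal N/400$ and $q\ge1$ give
$$\frac{Gs_i}{7\epsilon}=\frac3{56}\Big(\frac{K_i}T\Big)^{q/2}\ge\Big(\frac{K_i}{\mathcal N}\Big)^{1/2}.$$
So coordinate $i$ can be chosen at least $\frac15\ln^+(K_i/\mathcal N)$ times. By Lemma 1, these numbers sum to at least $\mathcal N/10\ge T$.

*The function satisfies (1.5).* Each $F_t$ is convex and $G$-Lipschitz. By the standard properties of the Moreau envelope, $\phi_t$ is convex and differentiable, and
$$F_t-Gr/2\le\phi_t\le F_t.$$
Its gradient has norm at most $G$ and is $(G/r)$-Lipschitz. The minimum defining $\phi_t(\xi)$ is attained in $\mathcal B(\xi,r)$. In particular, gradients at distance $s$ differ by at most $\min\{2G,Gs/r\}\le s^\nu$. In the original coordinates this is (1.5).

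*The answers are consistent.* An update never increases $V_i$ at any point, because the slope halves and $\frac12+\frac1{14}=\frac47$. A coordinate available at a time $k>t$ was also available at time $t$. Hence $l_k(\xi^t)\le l_t(\xi^t)$. Both functions are $G$-Lipschitz, so
$$l_k-4Grk\le l_t-4Grt\quad\text{on }\mathcal B(\xi^t,2r).$$
Thus $F_T=F_t$ on that ball, and $\phi_T=\phi_t$ on $\mathcal B(\xi^t,r)$.

*There is a minimizer within distance $D$.* Let $c^*$ be the final vector of centers. Consider step $t$, with $c_i$ and $j_i$ taken before the update. The later moves of this center sum to at most one third of the move at step $t$. Hence $\sigma(c_i^*-c_i)\le-\frac23s_i4^{-j_i}$, and
$$l_t(c^*)\le\big(\tfrac47-\tfrac23\big)Gs_i8^{-j_i}<0.$$
Therefore $\phi_T(c^*)=0=\min\phi_T$. At most $T$ coordinates of $c^*$ are nonzero, and $|c_i^*|\le\frac43s_i$. It follows that $\|B^{-1/2}c^*\|\le D$.

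Finally, each query satisfies
$$\phi_T(\xi^t)\ge l_t(\xi^t)-4GrT-Gr/2\ge4\epsilon-2\epsilon-\epsilon/4>\epsilon.\qquad∎$$

Theorem 8 and Theorem 5c) with $D_0=D$ show that the deterministic complexity of the convex class (1.5) is $\Theta(1+\mathcal N(D,\epsilon))$. Advance knowledge of $B$ and $\nu$ therefore saves at most a constant factor.

The exponent in Corollary 6a) is also sharp. Let $H_i=\hat Hi^{-\tau}$ and $k=\lfloor\hat K^{1/(1+b)}\rfloor$, in the notation of its proof. If $1\le k\le n$, then $K_k\ge k$, and so $\mathcal N\ge k\ln2$.

## 5. Concluding remarks

Uniform optimality can be extended from the Hölder exponent and constant to the Euclidean metric in which smoothness is measured. One method matches the lower bound for every such metric when a distance bound is supplied, and it keeps the nonconvex guarantee of Ghadimi, Lan and Zhang.

We have not settled whether the factor $\Lambda$ in (3.1) is necessary when the distance is unknown, or whether Theorem 8 holds for randomized methods. The constants are large and have not been optimized, and we report no numerical experiments. A practical version would need a cheaper substitute for the ellipsoid subproblem that retains the two properties in Lemma 2.
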